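# An $O((\log\log n)^2)$-Approximation Algorithm for Deadline-TSP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *Deadline-TSP* we are given a symmetric metric on $n$ vertices, a root, and a prize and a deadline for each vertex. We seek a path from the root that maximizes the total prize of the vertices reached on time. We give a deterministic polynomial-time $O((\log\log n)^2)$-approximation. Distances, deadlines and prizes may be arbitrary numbers given in binary, and no deadline is violated. This improves the $O(\log n)$ ratio of Bansal, Blum, Chawla and Meyerson, and the recent $O(\sqrt{\log n/\log\log n})$ ratio of Zhao and Xiao. The same guarantee holds for orienteering on symmetric metrics with release dates in place of deadlines.

**Keywords:** Approximation Algorithms, Deadline-TSP, Orienteering, Vehicle Routing

## 1. INTRODUCTION

A courier leaves a depot with more customers than can be served, and each customer pays only if reached by an agreed time. Which customers should the courier visit, and in what order? This is *Deadline-TSP*. With one common deadline it becomes *Orienteering*, which has constant-factor approximations even when both ends of the path are prescribed [1, 4]. With a release date as well as a deadline for each customer it becomes the *Time-Window problem*.

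Bansal, Blum, Chawla and Meyerson [1] gave an $O(\log n)$-approximation for Deadline-TSP and asked whether a constant is possible. Constant factors are known in relaxed settings. One can allow deadlines to be exceeded by a fixed factor $1+\epsilon$ [1, 7], or restrict the metric, as in the approximation schemes for doubling metrics of [13]. Friggstad and Swamy [9] obtained a constant factor on general metrics in time $n^{O(\log(n\Delta))}$, where the distances are integers bounded by $\Delta$. This running time can be exponential in the input size.

To our knowledge, the best polynomial-time ratio on general instances is $O(\sqrt{\log n/\log\log n})$. It follows from the algorithm of Zhao and Xiao [16] for the Time-Window problem. They also show that this order is optimal for time windows unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. Further progress must therefore use the absence of release dates.

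**Our Results.** We give a deterministic polynomial-time $O((\log\log n)^2)$-approximation for Deadline-TSP on arbitrary symmetric metrics (Theorem 11). With the lower bound of [16], this shows that deadlines alone are strictly easier to approximate than time windows, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. We do not reach a constant factor, and we claim nothing for directed metrics or two-sided windows.

The algorithm cuts time into slots and solves an orienteering problem in each. The difficulty is that many slots may claim the same vertex. We restrict the search to trees of slots, called *plans*, in which no vertex can be claimed more than polylogarithmically many times. A linear program then resolves the remaining conflicts at a loss of $O(\log\log n)$. A second such factor buys polynomial running time.

Several ingredients come from earlier work. The orienteering subroutine, and the separation of subproblems by ranges of deadlines, are from [1]. Shortcutting early parts of the optimum to create slack for later parts is the idea of Friggstad and Swamy [9]. Recursive splitting of a walk is due to Chekuri and Pál [5], and was recently made polynomial for submodular rewards in [2, 14]. Our linear program and its rounding follow the tree rounding of Garg, Konjevod and Ravi [10], applied to an unfolded recursion as in [11, 15]. Choosing pivots by a random order goes back to Cohen [6]; see also [8, 14]. Zhao and Xiao [16] likewise use a shifted grid to bound the cost of describing cuts. The main new steps are the discretization of time in Theorem 4 and the bound on repeated claims in Lemma 6.

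Section 2 fixes notation. Section 3 reduces the relevant times to polynomially many. Section 4 introduces plans and shows how to search among them. Section 5 proves the main theorem, and Section 6 concludes.

## 2. NOTATION AND PRELIMINARIES

An instance consists of a metric $\ell$ on $V$, a root $r$, deadlines $D(v)$ and prizes $\Pi(v)$. All numbers are nonnegative integers in binary; rational data can be scaled. Logarithms have base two, and we assume that $n$ exceeds a suitable constant.

We first simplify the instance. Delete every vertex with $D(v)<\ell(r,v)$, and let $\Pi_{\max}$ be the largest remaining prize, which we may assume is positive. Replace each $v$ by $\lfloor 2n\Pi(v)/\Pi_{\max}\rfloor$ co-located copies of unit prize, and keep a root with no prize. This loses at most half of the optimum. From now on $n$ denotes the new number of vertices.

Next put $M=n+2$. Replace each distance between distinct vertices by $M\ell(u,v)+1$, and each deadline by $MD(v)+M-1$. A path meeting a new deadline meets the old one. A simple path meeting an old deadline meets the new one with two units to spare.

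So distinct vertices are at positive distance, prizes are unit, and there is an optimal path $\mathcal O=(r=v_0,v_1,\dots,v_m)$ that reaches $v_k$ after length $T_k\le D(v_k)-2$ for $1\le k\le m$. Its prize is $m$.

A *point* is a pair $a=(u,t)$ of a vertex and a time. We write $t(a)$ for its time and measure distances from its vertex. The *excess* between two points is
$$\epsilon(a,b)=t(b)-t(a)-\ell(a,b),$$
and $a\preceq b$ means $\epsilon(a,b)\ge0$. An *event* is a point together with a *scale* $s(a)\in\{1,2,4,\dots\}$. For events, $a\preceq b$ also requires $s(a)\le s(b)$. Both relations are partial orders. The triangle inequality gives two facts.

**Fact 1.** If $a\preceq b\preceq c$, then $\epsilon(a,b)+\epsilon(b,c)\le\epsilon(a,c)$.

**Fact 2.** If $a\preceq b$, then $t(a)-\ell(v,a)\le t(b)-\ell(v,b)$ for every vertex $v$.

A *slot* is a pair of events $J=(a_J,b_J)$ with $a_J\preceq b_J$. Put $\epsilon(J)=\epsilon(a_J,b_J)$ and $\operatorname{span}(J)=t(b_J)-t(a_J)$. A vertex $v$ is *safe* for $J$ if $D(v)\ge t(b_J)-\ell(v,b_J)$. A set $S\subseteq V\setminus\{r\}$ *fits* $J$ if its vertices are safe for $J$ and some path from the vertex of $a_J$, through $S$, to the vertex of $b_J$ has length at most $\operatorname{span}(J)$. Started at time $t(a_J)$, this path reaches all of $S$ on time.

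Slots $J_1,J_2,\dots$ are *in order* if $b_{J_i}\preceq a_{J_{i+1}}$ for all $i$. All our events will satisfy $t(a)\ge\ell(r,a)$. Hence a single path from $r$ can collect any sets that fit slots in order.

Point-to-point orienteering asks for a path of maximum prize with given endpoints and length bound. It has a deterministic polynomial-time 3-approximation [1, Theorem 1]. Rounding weights as above gives a procedure **P2P** and an absolute constant $\alpha$ with the following guarantee. Given a slot $J$, a set $U$ and rational vertex weights, P2P returns a subset of $U$ that fits $J$ and has at least $1/\alpha$ of the maximum weight of such a subset.

Finally, we need a cheap way to name some element of an unknown set. Given a linear order and sets $\emptyset\ne A\subseteq W$, let $R(A,W)$ be the rank within $W$ of the first element of $A$.

**LEMMA 1.** *On any ground set of size $N\ge2$ we can construct $O(N^2)$ linear orders such that, for all $\emptyset\ne A\subseteq W$, a uniformly random one satisfies $\mathbb E\log R(A,W)\le\log(|W|/|A|)+O(1)$.*

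PROOF. Embed the ground set in $\mathbb Z_p$ for a prime $p\in[N,2N]$. Each affine map $g$ on $\mathbb Z_p$ defines an order by the values $g(x)\in\{0,\dots,p-1\}$, with ties broken in a fixed way. These values are uniform and pairwise independent.

We claim that $\Pr[R>2y^2|W|/|A|]\le2/y$ for all $y\ge1$, which implies the lemma. This is trivial if $y>|A|$. Otherwise call $x$ *low* if $g(x)<\lceil py/|A|\rceil$. By Chebyshev's inequality, $A$ has no low element with probability at most $1/y$. By Markov's inequality, $W$ has more than $2y^2|W|/|A|$ low elements with probability at most $1/y$. If neither happens, then $R\le 2y^2|W|/|A|$. $\square$

**Fact 3.** At most $2^kP^2$ sequences of $k$ positive integers have product at most $P$. Indeed, their number is at most $P^2(\sum_{j\ge1}j^{-2})^k$.

## 3. DISCRETIZING TIME

There may be exponentially many arrival times. In this section we show that polynomially many events support a constant fraction of $\mathcal O$. We first create slack, and then use it to round the times.

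Let $o_k=(v_k,T_k)$. Extend the sequence by $o_k=o_0$ for $k<0$ and $o_k=o_m$ for $k>m$, and extend $v_k$ and $T_k$ accordingly. Write $\epsilon(i,j)=\epsilon(o_i,o_j)$ and $h=\lceil\log m\rceil$. Define
$$\sigma(k)=\max\{\epsilon(i,j):\ i\le j\le k,\ \ j-i\le3(k-j)\}.$$
This function is nondecreasing. For $k\ge0$ the maximum is attained with $i\ge0$.

**LEMMA 2.** *There is a set $X\subseteq\{1,\dots,m\}$ with $|X|\ge m/4$ such that $\mathcal O$, shortcut to the indices in $X$, reaches each $v_k$ with $k\in X$ at time $T_k-S_k$. Here $S_k\ge\sigma(k)$, and $S_k$ is nondecreasing on $X$.*

PROOF. Start with $k=m$. If $\sigma(k)=0$, keep $1,\dots,k$ and stop. Otherwise take $0\le i<j$ attaining $\sigma(k)$. Keep $j,\dots,k$, drop $i+1,\dots,j-1$, and repeat with $i$ in place of $k$.

Each round drops at most three times as many indices as it keeps. The new path goes directly from $v_i$ to $v_j$ and so saves $\epsilon(i,j)=\sigma(k)$. This is at least $\sigma(k')$ for every $k'\in[j,k]$. Savings only accumulate along the path. $\square$

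**LEMMA 3.** *In polynomial time we can compute a set $\mathcal T$ of $n^{O(1)}$ numbers such that, for all but $m/8$ indices $k\in\{1,\dots,m\}$, some $L\in\mathcal T$ satisfies $|L-T_k|\le h\sigma(k)$.*

PROOF. For $i\le j$ let
$$E(i,j)=\{u:\ \ell(v_i,u)+\ell(u,v_j)\le T_j-T_i\}.$$
This set is nonempty and grows with the interval $[i,j]$. Fix $k$, and for $0\le q\le h$ put
$$A_q=E(k-2^{q+1},k-2^q),\qquad W_q=E(k-2^{q+1},k).$$
Draw two independent orders of $V$ from Lemma 1. Let $u_q$ be the first element of $A_q$, using one order for even $q$ and the other for odd $q$. Note that $u_h=r$. Set
$$L=\sum_{q=1}^h\ell(u_q,u_{q-1})+\ell(u_0,v_{k-1})+\ell(v_{k-1},v_k).$$

*Accuracy.* Since $u_q\in A_q$, there is a point $z_q$ at $u_q$ with $o_{k-2^{q+1}}\preceq z_q\preceq o_{k-2^q}$. We have $t(z_h)=0$. For $q\ge1$, Fact 1 gives
$$0\le\epsilon(z_q,z_{q-1})\le\epsilon(k-2^{q+1},k-2^{q-1})\le\sigma(k).$$
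Also $\epsilon(z_0,o_{k-1})=\epsilon(o_{k-1},o_k)=0$, since consecutive points of $\mathcal O$ have zero excess. Summing gives $0\le T_k-L\le h\sigma(k)$.

*Description length.* For $q\ge1$, sort $V$ by $\ell(u_q,u)+\ell(u,v_k)$, breaking ties in a fixed way. Let $F_q$ consist of the first $\min\{n,2^{g_q}\}$ vertices, where $g_q=\lceil\log|W_q|\rceil$. The vertices with key at most $T_k-t(z_q)$ include all of $A_{q-1}$ and lie in $W_q$. Hence $A_{q-1}\subseteq F_q$.

The set $F_q$ is independent of the order used to choose $u_{q-1}$. So the rank $R_q$ of $u_{q-1}$ within $F_q$, in that order, satisfies
$$\mathbb E\log R_q\le\log(|W_q|/|A_{q-1}|)+O(1).$$

Let $\Lambda(y)=\sum_{x\in\mathbb Z}\log|E(x-y,x)|$. Only terms with $0<x<m+y$ can be nonzero, so $\Lambda(y)\le(m+y)\log n$. The quantities $\log(|W_q|/|A_{q-1}|)$ are nonnegative, and their sum over all integers $k$ is $\Lambda(2^{q+1})-\Lambda(2^{q-1})$. Summed over $q$, this telescopes to at most $\Lambda(2^{h+1})+\Lambda(2^h)=O(m\log n)$. Thus, for some pair of orders and an absolute constant $c$, all but $m/8$ indices $k$ satisfy $\prod_qR_q\le n^c$.

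The number $L$ is determined by the two orders, by $h$, $v_{k-1}$ and $v_k$, by the monotone sequence $0\le g_1\le\dots\le g_h\le\lceil\log n\rceil$, and by the ranks $R_q$. There are at most $2^{h+\lceil\log n\rceil}$ monotone sequences. By Fact 3 there are polynomially many rank sequences with product at most $n^c$. We enumerate all these descriptions to form $\mathcal T$. $\square$

Let $Q=5(\log n+3)$.

**THEOREM 4.** *In polynomial time we can compute a set $\mathcal E$ of $N\ge n$ events, all with $t(e)\ge\ell(r,e)$, that contains a chain*
$$e_1^-\preceq e_1^+\preceq e_2^-\preceq\dots\preceq e_{m'}^+,\qquad m'\ge m/8.$$
*Here $e_i^-=(w_i,t_i,s_i)$ and $e_i^+=(w_i,t_i+s_i/(2n),s_i)$, the $w_i$ are distinct non-root vertices, and:*

*(i) $t_i+s_i\le D(w_i)$ for all $i$;*

*(ii) if $x_1\preceq y_1\preceq x_2\preceq y_2\preceq\cdots$ are chain events of scale at most $\theta$, then $\epsilon(x_j,y_j)>\theta$ for at most $Q$ values of $j$.*

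PROOF. Let $k(1)<\dots<k(m')$ be the indices of $X$ for which Lemma 3 succeeds. Put $w_i=v_{k(i)}$ and $\tau_i=T_{k(i)}-S_{k(i)}$. Let $s_i$ be the power of two with
$$2s_i\le S_{k(i)}+2<4s_i.$$
The scales are nondecreasing, and $\tau_i+\ell(w_i,w_{i+1})\le\tau_{i+1}$.

Let $t_i$ be the least multiple of $s_i/(2n)$ that is at least $\tau_i+(i-1)s_i/n$. Then $t(e_i^+)\le\tau_i+is_i/n$, so $e_i^+\preceq e_{i+1}^-$. Both events at $w_i$ have times in $[\tau_i,\tau_i+s_i]$. This gives (i), because $\tau_i+2s_i\le T_{k(i)}+2\le D(w_i)$.

Since $\sigma(k(i))\le S_{k(i)}<4s_i$, both times are within $4(h+1)s_i$ of an element of $\mathcal T$. So let $\mathcal E$ contain every event $(u,t,s)$ such that $s\le\max_vD(v)$ and $t\ge\ell(r,u)$ is a multiple of $s/(2n)$ within $4(\log n+2)s$ of an element of $\mathcal T$. Add the events $(u,\ell(r,u),1)$ to ensure $N\ge n$.

For (ii), let $i$ be the last index with $s_i\le\theta$, and put $k=k(i)$. Divide the indices up to $k$ into $h+2$ groups, namely $\{k\}$ and the intervals $(k-2^{q+1},k-2^q]$ for $0\le q\le h$. Two indices in one group have excess at most $\sigma(k)<4\theta$.

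Shortcutting does not increase the time between two retained vertices, and the rounding adds at most $\theta$ to it. Hence two chain events from one group have excess below $5\theta$. By Fact 1, each group contains at most four pairs $(x_j,y_j)$ of excess above $\theta$. At most $h+1$ pairs have their ends in different groups. The total is at most $5(h+2)\le Q$. $\square$

From now on all slots use events of $\mathcal E$.

## 4. PLANS

In this section we define the solutions among which the algorithm searches. We show that they cannot repeat a vertex often, and then optimize over those that have short descriptions. Put
$$H=\lceil\log n\rceil+2,\qquad K=\lceil\log(144QH)\rceil,$$
so that $2^K=O(\log^2n)$.

### 4.1 Bounding repeated visits

Let $B(v,\rho)$ be the closed ball of radius $\rho$ about $v$. For a slot $J$ put $\rho_J=s(a_J)/n^4$. The *core* of $J$ is
$$C(J)=\bigl\{v:\ \ell(a_J,v)\le\operatorname{span}(J),\ \ |B(v,\rho_J)|>\tfrac12|B(v,3\operatorname{span}(J))|\bigr\}.$$

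**LEMMA 5.** *If $\epsilon(J)>s(a_J)$, then any two vertices of $C(J)$ are within distance $2\rho_J$.*

PROOF. Let $v,v'\in C(J)$ with $|B(v,\rho_J)|\le|B(v',\rho_J)|$. We have $\rho_J\le\operatorname{span}(J)$ and $\ell(v,v')\le2\operatorname{span}(J)$, so both balls lie in $B(v,3\operatorname{span}(J))$. If they were disjoint, the first would contain at most half of that ball. This contradicts $v\in C(J)$. $\square$

A *plan* is a full binary tree of depth at most $H$ whose nodes are slots. Every internal node $J$ satisfies three rules.

- **(P1)** Its left and right children $J',J''$ satisfy $a_J\preceq a_{J'}$, $b_{J'}\preceq a_{J''}$ and $b_{J''}\preceq b_J$.
- **(P2)** We have $\epsilon(J)>s(a_J)$. If $J$ has an ancestor $I$ exactly $K$ levels above it, then also $\epsilon(J)\le s(b_I)$.
- **(P3)** One child of $J$ is marked. The vertices of $C(J)$ are *banned* at all leaves in the subtree of that child.

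A *filling* assigns to each leaf a set that fits it and contains no vertex banned there. The leaves are in order, so one path collects the union of these sets.

**LEMMA 6.** *In any filling of any plan, each vertex belongs to $O(\log^6n)$ of the sets.*

PROOF. We begin with a consequence of (P2).

> $(\ast)$ For every $\theta$, each depth has at most $2^K$ internal nodes $J$ with $s(a_J)\le\theta<\epsilon(J)$.

This is trivial at depths below $K$. At other depths, the ancestor $I$ that is $K$ levels above such a node satisfies $s(a_I)\le\theta<s(b_I)$. The nodes of one depth are in order, so only one $I$ has this property. This proves $(\ast)$.

Fix a vertex $v$. Call an internal node a *fork* if $v$ is assigned to leaves under both of its children. The number of sets containing $v$ is at most one more than the number of forks.

For $1\le j\le\log n$ let $\beta_j>0$ be the least radius with $|B(v,\beta_j)|\ge2^j$. A fork $J$ has $\ell(a_J,v)\le\operatorname{span}(J)$, and $v\notin C(J)$ by (P3). So the ball about $v$ at least doubles in size between the radii $\rho_J$ and $3\operatorname{span}(J)$. Some $\beta_j$ therefore lies in $(\rho_J,3\operatorname{span}(J)]$. It now suffices to show that, for any fixed $\beta>0$, only $O(\log^5n)$ forks satisfy
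$$s(a_J)<n^4\beta\qquad\text{and}\qquad\operatorname{span}(J)\ge\beta/3.\tag{1}$$

Call an internal node $J$ *hot* if $s(a_J)<n^4\beta$ and $\epsilon(J)>\beta/4$. A hot node satisfies the condition in $(\ast)$ with $\theta=\max\{s(a_J),\beta/4\}$. Scales are powers of two, so this $\theta$ takes $O(\log n)$ values. Hence there are $O(2^KH\log n)=O(\log^4n)$ hot nodes.

Now consider a fork $J$ that satisfies (1) and is not hot. Let $I$ be the highest node that is not hot on the path from the root to $J$. It is the root or a child of a hot node, so there are $O(\log^4n)$ possibilities for $I$. Since $I$ is internal and $s(a_I)\le s(a_J)<n^4\beta$, we have $\epsilon(I)\le\beta/4$.

Every visit to $v$ in a leaf under $I$ occurs in the time window
$$[\,t(a_I)+\ell(a_I,v),\ \ t(b_I)-\ell(v,b_I)\,],$$
whose length is at most $\epsilon(I)\le\beta/4$. So the interval $[t(a_J),t(b_J)]$ meets this window. At one depth these intervals have disjoint interiors, and at most two of length at least $\beta/3$ can meet the window. Each $I$ thus accounts for at most $2H$ forks satisfying (1). $\square$

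### 4.2 Searching among cheap plans

Fix a linear order $\pi$ on $\mathcal E$. For a slot $J$ let $\mathcal E(J)=\{e\in\mathcal E:a_J\preceq e\preceq b_J\}$. The *price* of an internal node $J$ is the product of the $\pi$-ranks, within $\mathcal E(J)$, of the four end events of its children. A plan is *cheap* if, for every internal node, the prices of its proper ancestors have product less than $N$.

**THEOREM 7.** *Given $\pi$, a slot $J_0$ and a set $U$, let $Z$ be the largest number of distinct vertices in a filling, by subsets of $U$, of a cheap plan with root $J_0$. In deterministic polynomial time we can find such a filled plan with $\Omega(Z/\log\log n)$ distinct vertices.*

PROOF. A *state* records a path from the root to a node of a cheap plan, together with the children and marks chosen at the proper ancestors of that node. It determines the node's slot, the vertices banned there, and the permitted *splits*. A split is a choice of two children and a mark, and leads to two child states. The states form a tree. Cheap plans correspond exactly to choosing, at each state reached, either to stop or to use a permitted split.

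A state of depth $d$ is specified by $2d$ bits and $4d$ ranks. The ranks have product at most $N^5$, because the last price is at most $N^4$. Since $d\le H$, Fact 3 shows that there are polynomially many states.

*The linear program.* There is a variable $x_\omega\ge0$ for each split $\omega$. There is a variable $y_{\nu,S}\ge0$ for each state $\nu$ and each $S\subseteq U$ that fits its slot and avoids its banned vertices. Write $x_\nu=x_\omega$ if $\nu$ is a child of $\omega$, and $x_\nu=1$ at the root. Maximize $\sum|S|\,y_{\nu,S}$ subject to
$$\sum_Sy_{\nu,S}+\sum_{\omega\text{ a split of }\nu}x_\omega\le x_\nu\qquad\text{for all }\nu,\tag{2}$$
$$\sum_{\nu'\text{ in the subtree of }\nu}\ \sum_{S\ni v}y_{\nu',S}\le x_\nu\qquad\text{for all }\nu,v.\tag{3}$$
A best filled plan, with its sets made disjoint, gives a solution of value $Z$.

*Solving it.* We use the ellipsoid method with approximate separation [3, 12]. Let $z_\nu$ and $\lambda_{\nu,v}$ be the dual variables of (2) and (3). The dual has polynomially many constraints apart from
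$$\sum_{v\in S}\Bigl(1-\sum_{\nu'}\lambda_{\nu',v}\Bigr)\le z_\nu,$$
where $\nu'$ ranges over $\nu$ and its ancestors. For each $\nu$, P2P either finds a violated constraint of this form or certifies that all of them hold with $\alpha z_\nu$ on the right.

A point that passes all these tests is feasible for the dual of a modified program, in which the objective and the left side of (3) are divided by $\alpha$. That program has value at least $Z/\alpha$. So no point with dual objective at most $(Z-\frac12)/\alpha$ passes.

Run the ellipsoid method with this bound on the objective, trying every $Z\in\{1,\dots,n\}$. For the correct value it produces polynomially many constraints that make the bound infeasible. By duality, the primal restricted to the corresponding variables has value at least $Z/(2\alpha)$. Solve this restricted program.

*Rounding.* Start at the root. At state $\nu$, stop with the set $S$ with probability $y_{\nu,S}/x_\nu$, and use the split $\omega$ with probability $x_\omega/x_\nu$. With the remaining probability, stop with the empty set. After a split, continue independently in both children.

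Fix $v$, condition on reaching $\nu$, and count the sets containing $v$ that are chosen in its subtree. Let $\mu_\nu$ be the expectation of this count, $M_\nu$ its largest possible value, and $P_\nu$ the probability that it is positive. By (3), $\mu_\nu\le1$. We show by induction from the bottom that, whenever $M_\nu\ge1$,
$$P_\nu\ge\mu_\nu/\kappa,\qquad\text{where }\kappa=1+\log M_\nu.$$

It suffices to check this conditioned on each choice at $\nu$. For stopping it is clear. Consider a split whose child states, indexed by 1 and 2, have $M_1\ge M_2$. Then $P_1\ge\mu_1/\kappa$, which settles the case $M_2=0$. Otherwise $1\le M_2\le M_\nu/2$, so $P_2\ge\mu_2/(\kappa-1)$. By independence and $\mu_1\le1$, the probability of covering $v$ is at least
$$\frac{\mu_1}{\kappa}+\Bigl(1-\frac{\mu_1}{\kappa}\Bigr)\frac{\mu_2}{\kappa-1}\ \ge\ \frac{\mu_1+\mu_2}{\kappa}.$$
This completes the induction.

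At the root, Lemma 6 gives $\kappa=O(\log\log n)$. Summing over $v$, the expected number of distinct vertices is $\Omega(Z/\log\log n)$. This expectation can be computed bottom-up, and it is linear in the distribution used at any one state. We can therefore fix the choices one state at a time without decreasing it. $\square$

## 5. AN $O((\log\log n)^2)$ APPROXIMATION

It remains to show that cheap plans capture enough of the chain in Theorem 4. We first cover a constant fraction of the chain by one tree that may be too expensive. We then cut this tree into $O(\log\log n)$ bands of cheap plans. The constructions in Sections 5.1 and 5.2 are used only in the analysis.

### 5.1 Decomposing the chain

Lay the chain out on the real line. Let $e(x)=e_i^-$ on $[i-1,i-\frac12)$ and $e(x)=e_i^+$ on $[i-\frac12,i)$. Extend this by $e_1^-$ to the left and by $e_{m'}^+$ to the right. The *position* of $w_i$ is $i-\frac12$, and an interval *contains* $w_i$ if it contains this position. For an interval $I=[x,y]$ put
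$$\mathcal E[I]=\{e\in\mathcal E:\ e(x)\preceq e\preceq e(y)\}.$$

Let $\delta=1/(4(H+1))$. The *head* and *tail* of an interval are its first and last $\delta$ fractions, and the rest is its *body*. The two halves of the body are its children.

Start from the root $[\xi,\xi+m']$, with $\xi$ uniform in $[-m',m']$. Intervals of depth $d$ have length $L_d=m'((1-2\delta)/2)^d$. Stop at the first depth $H'$ with $L_{H'}<1/2$. Then $H'\le H$ and $L_{H'}\ge1/8$, so each interval $I$ of the tree contains at most $9|I|$ positions.

Independently, draw an order $\pi$ on $\mathcal E$ from Lemma 1. Give each interval $I$ a slot by letting $a_I$ be the first event of $\mathcal E[\text{head}]$ and $b_I$ the first event of $\mathcal E[\text{tail}]$. These slots satisfy (P1), and they have prices as in Section 4.2.

Call $J$ *bad* if it has an ancestor $I$ exactly $K$ levels above it with $\epsilon(J)>s(b_I)$. Call $w_i$ *good* if, for a large absolute constant $c$:

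- (a) its position is interior to the body of an interval of depth $H'$;
- (b) no interval containing it is bad;
- (c) the prices of the internal intervals containing it have product at most $N^{c\log\log n}$.

**LEMMA 8.** *For some $\xi$ and $\pi$, at least $m'/8$ vertices are good.*

PROOF. The bodies at depth $H'$ have total length $m'(1-2\delta)^{H'+1}\ge m'/2$. The offset of a fixed position from $\xi$ is uniform on an interval of length $2m'$ that includes $[0,m']$. So (a) holds with probability at least $1/4$.

For (b), consider the $2^K$ intervals $J=[x,y]$ that are $K$ levels below an interval $I$. Each satisfies $e(x)\preceq a_J\preceq b_J\preceq e(y)\preceq b_I$. By Fact 1 and Theorem 4(ii) with $\theta=s(b_I)$, at most $Q$ of them are bad. Over all depths, bad intervals therefore contain at most $9m'HQ/2^K\le m'/16$ positions.

For (c) define, for $0<y\le m'$,
$$\Phi(y)=\frac1{2m'}\int_{\mathbb R}\log\bigl|\mathcal E[\,[x,x+y]\,]\bigr|\,dx.$$
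The integrand vanishes outside $[-y,m']$. Hence $0\le\Phi(y)\le\log N$, and $\Phi$ is nondecreasing.

Consider a subinterval $I$ of the root with length $y$ and a fixed offset from $\xi$. Its left end is uniform on an interval of length $2m'$ that includes $[-y,m']$. So $\mathbb E\log|\mathcal E[I]|=\Phi(y)$.

Let $I$ have depth $d<H'$. The events between $a_I$ and $b_I$ lie in $\mathcal E[I]$, and the heads and tails of its children have length $\delta L_{d+1}$. Lemma 1 gives
$$\mathbb E\log\operatorname{price}(I)\le4\bigl(\Phi(L_d)-\Phi(\delta L_{d+1})\bigr)+O(1).$$
Put $K'=\lceil\log(1/\delta)\rceil+1=O(\log\log n)$. Using the formula for $L_d$ at all depths, we have $\delta L_{d+1}\ge L_{d+K'}$. So the sum of these bounds over $d$ telescopes to at most $4K'\log N+O(H)=O(\log N\log\log n)$.

The intervals of one depth have total length at most $m'$. Consequently
$$\mathbb E\sum_I9|I|\log\operatorname{price}(I)=O(m'\log N\log\log n).$$
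By Markov's inequality, for large $c$ the expected number of vertices violating (c) is at most $m'/16$. The expected number of good vertices is thus at least $m'/4-m'/16-m'/16$. $\square$

Fix such $\xi$ and $\pi$. Call an interval $I$ *calm* if $\epsilon(I)\le s(a_I)$. Delete everything strictly below an interval that is calm or bad, and let $\mathcal D$ be the remaining tree. It satisfies (P1) and (P2).

**LEMMA 9.** *If a node $I$ of $\mathcal D$ contains a good vertex $w_i$, then $a_I\preceq e_i^-\preceq e_i^+\preceq b_I$. If $I$ is a leaf, then $w_i$ is safe for $I$.*

PROOF. The first claim holds because the position of $w_i$ is interior to the body of $I$.

Let $I$ be a leaf. It is not bad, so it is calm or has depth $H'$. In the latter case its length is below $1/2$, so its slot is $(e_i^-,e_i^+)$ and it is calm as well. By Fact 1 and Theorem 4(i),
$$t(b_I)-\ell(w_i,b_I)=t_i+\epsilon(e_i^-,b_I)\le t_i+s(a_I)\le t_i+s_i\le D(w_i).\qquad\square$$

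### 5.2 Cutting the tree into cheap plans

For a slot $J$ define
$$U_J=\{v\ne r:\ t(a_J)\le D(v)<t(b_J)\}.$$
Slots that are in order have disjoint sets $U_J$, so we can fill them independently.

**LEMMA 10.** *At least one of the following holds.*

1. *Some set of $\Omega(m)$ vertices fits a single slot.*
2. *There are slots $J_1,J_2,\dots$ in order, each the root of a cheap plan for $\pi$ that is filled by subsets of $U_{J_i}$, with $\Omega(m/\log\log n)$ distinct vertices in total.*

PROOF. Suppose that at least half of the good vertices have deadline at least $t(b_I)$, where $I$ is the root of $\mathcal D$. They are safe for $I$ and the chain visits them within $I$, so the first case holds.

Otherwise discard those vertices. For each remaining good vertex $w$, let $I(w)$ be the deepest node $I$ of $\mathcal D$ that contains $w$ and has $D(w)<t(b_I)$.

*Choosing a band.* The *band* of a node is $\lfloor\log_NP\rfloor$, where $P$ is the product of the prices of its proper ancestors. Bands do not decrease as we descend. By (c), each $I(w)$ has band $O(\log\log n)$. So for some $j$, the set $Y$ of vertices $w$ for which $I(w)$ has band $j$ has size $\Omega(m/\log\log n)$.

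Call a node of band $j$ a *top* if it is the root or its parent has a smaller band. No top lies below another, so their slots, read from left to right, are in order. The *block* of a top $J$ consists of $J$, its descendants of band $j$, and the children in $\mathcal D$ of all these nodes.

A block satisfies (P1) and (P2). Its internal nodes have band $j$, so the prices of their proper ancestors within the block have product less than $N$. Once we add marks, it will be a cheap plan.

Let $Y_J$ be the set of vertices of $Y$ contained in the top $J$. These sets partition $Y$. Each $w_i\in Y_J$ has
$$t(a_J)\le t_i\le D(w_i)<t(b_{I(w_i)})\le t(b_J),$$
so $Y_J\subseteq U_J$.

Moreover, $w_i$ is safe for the leaf $F$ of the block that contains it. If $F$ is a leaf of $\mathcal D$, this is Lemma 9. Otherwise $F$ has band greater than $j$. It then lies strictly below $I(w_i)$, and so $D(w_i)\ge t(b_F)$.

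*Choosing the marks.* Give every vertex of $Y_J$ a *host* in $Y_J$, initially itself. A vertex is assigned to the leaf that contains the position of its host. Process the internal nodes $I$ of the block by increasing depth, as follows.

- If no vertex of $Y_J\cap C(I)$ is assigned under the left child, mark the left child.
- Otherwise take such a vertex $v$ and mark the right child. Give the host of $v$ to every vertex of $Y_J\cap C(I)$ that is assigned under the right child.

Later steps move a vertex only within the subtree of one child of $I$. So the final assignment respects all bans. Vertices move only to earlier leaves, so they remain safe by Fact 2.

A host $w_i$ under $I$ has $s(a_I)\le s_i$. By Lemma 5 and induction, after $d$ levels every vertex with host $w_i$ is within $2ds_i/n^4$ of $w_i$. At the end this distance is at most $2Hs_i/n^4\le s_i/(4n^2)$.

Round trips from $w_i$ to all the vertices it hosts therefore take at most $s_i/(2n)$, which is the time between $e_i^-$ and $e_i^+$. In each leaf, follow the chain through the hosts and make these round trips. By Lemma 9 this path stays within the span of the leaf. So the assigned sets fit, and they form a filling that contains all of $Y_J$. $\square$

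The algorithm is given in Figure 1.

> **Input:** An instance of Deadline-TSP, simplified as in Section 2.
>
> **Output:** A path from $r$ that reaches $\Omega(m/(\log\log n)^2)$ vertices on time.
>
> 1. Compute the events $\mathcal E$ of Theorem 4.
> 2. For every slot, run P2P with unit weights and record the resulting path.
> 3. For every order $\pi$ on $\mathcal E$ given by Lemma 1:
>    - (a) For every slot $J$ of positive span, apply Theorem 7 to $\pi$, $J$ and $U_J$. Let $Z_J$ be the number of distinct vertices obtained.
>    - (b) Find slots in order that maximize $\sum Z_J$. Record the path that traverses their filled plans.
> 4. Return the best recorded path.

**Figure 1: Algorithm $\mathcal A$, an $O((\log\log n)^2)$-approximation for Deadline-TSP**

**THEOREM 11.** *Algorithm $\mathcal A$ is a deterministic polynomial-time $O((\log\log n)^2)$-approximation for Deadline-TSP on symmetric metrics.*

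PROOF. There are polynomially many events, slots and orders. Step 3(b) is a longest-path computation in an acyclic graph on the slots. So the running time is polynomial in the input size.

Every recorded path reaches the vertices assigned to its slots on time. In Step 3(b) the sets $U_J$ are disjoint, so no vertex is counted twice. Slots of zero span have $U_J=\emptyset$ and can be ignored.

In the first case of Lemma 10, Step 2 collects $\Omega(m)$ vertices. In the second case, Theorem 7 shows that the slots given by that lemma have $\sum Z_J=\Omega(m/(\log\log n)^2)$ for the right order $\pi$. The simplification in Section 2 loses a constant factor and increases $n$ only polynomially. $\square$

### 5.3 From deadlines to release dates

In *Orienteering with Release Dates* a path must go from $u$ to $u'$ within time $T\ge\ell(u,u')$, with waiting allowed. A vertex $v$ pays if it is visited at or after its release date $R(v)$. As observed in [1], reversing time turns release dates into deadlines.

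**COROLLARY 12.** *Orienteering with Release Dates on symmetric metrics has a deterministic polynomial-time $O((\log\log n)^2)$-approximation.*

PROOF. Take $u'$ as the root and set $D(v)=T-\max\{R(v),\ell(u,v)\}$. Vertices with negative deadline can be discarded. Any feasible solution, extended by waiting until time $T$, reverses to a path that meets these deadlines at its paying vertices.

Conversely, take a path from $u'$ and cut it after its last on-time vertex. It can continue to $u$ by time $T$. Its reversal, timed to end at $T$, respects the release dates of all its on-time vertices. Now apply Theorem 11. $\square$

## 6. CONCLUSION

We have given a deterministic polynomial-time $O((\log\log n)^2)$-approximation for Deadline-TSP on symmetric metrics. One factor of $\log\log n$ comes from rounding, and is the logarithm of the bound in Lemma 6. The other comes from keeping a single band, which is needed only to keep the linear program small. Removing either factor would give an $O(\log\log n)$ ratio. Whether a constant ratio is possible in polynomial time on general instances, as asked in [1], remains open. The exponent of our running time is large, and reducing it would also be of interest.
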